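# Mean Time to Lose a Drifting Minimum Tracked From Function Values Under Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimum point of a smooth $\mu$-strongly convex function of $d\ge2$ variables moves with speed at most $A$, and the gradient and values change at the corresponding rate. One value is measured per step, with noise bounded by $\sigma$ and independent of the algorithm's randomization. We ask how long the best algorithm can keep its error below $R$ in the worst case. For a fixed condition number greater than one, the logarithm of the mean exit time, measured in units of $R/A$, has order $\mu^2R^5/(d\sigma^2A)$, up to a power of $\ln(R/A)$. This holds from a constant multiple of the optimal root-mean-square error to a constant fraction of an explicit radius. At a constant multiple of that radius the exit time is infinite. The optimal $L_p$ error is also found for every $p\ge2$, up to a logarithmic factor.**

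## I. INTRODUCTION

Minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Random perturbations later reduced the number of measurements per iteration [2]. They also made it possible to handle noise with no statistical structure, provided that it does not depend on the perturbations [3].

Granichin, Gurevich and Vakhitov [4] applied randomized differences to a drifting minimum and bounded the mean-squared error; see also [5]. Their Theorem 4.1 further asserts that the estimates remain in a tube of the mean-square radius, apart from a transient, *at all times*. This suggests the question studied here: for how long can any algorithm stay in a tube of a given radius? The mean time to lose a target is a classical criterion in filtering [6], but it does not seem to have been determined for this problem.

High-probability tracking bounds are known when gradients are measured [7]. Sharp bounds on leaving a tube are known for stochastic approximation with a fixed target and decreasing steps [8]. For function values and a fixed target, minimax theory concerns the expected error [9], [10], [11]. The exit time instead depends on events of exponentially small probability.

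The closest lower bounds allow the noise to depend on the measurement point [12], [13]. For smooth strongly convex functions, polynomial budgets and a fixed confidence level, they place the accuracy limit at $\mu R^2\approx\sigma\sqrt d$, up to logarithms [13]. One might expect wider tubes to be held forever. We show that a single finite exponent continues through this limit, to radii that can be larger by almost $d^{1/4}$. The main tool is Lemma 4. It constructs a random convex function, chosen before the measurements, whose curvature conceals a displacement of the minimum with nearly the largest possible probability.

Section II states the problem and Section III describes the algorithm. Section IV gives the results, which also show that the all-time assertion of [4] fails as stated. Section V contains examples. The proofs are in the appendix.

## II. PROBLEM STATEMENT

Let $f_n:\mathbf R^d\to\mathbf R$, $d\ge2$, be differentiable functions with minimum points $\theta_n$. At time $n\ge1$ an algorithm chooses any $x_n\in\mathbf R^d$, observes

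$$y_n=f_n(x_n)+v_n, \tag{1}$$

and reports an estimate $\hat\theta_n$. Its decisions are Borel functions of the available observations and a random seed. Initially $\hat\theta_0=\theta_0=0$.

A *scenario* is a non-random sequence $(f_n,\theta_n,v_n)$. Random scenarios independent of the seed are covered by conditioning. The goal is to postpone the exit time

$$\tau_R=\inf\{n:\|\hat\theta_n-\theta_n\|>R\}.$$

## III. ALGORITHM

Time is divided into cycles of even length $N$. In the cycle starting at time $s$, the estimate stays at $x=\hat\theta_s$ until the last step. For unit vectors $\Delta_1,\dots,\Delta_{N/2}$ put

$$\begin{cases}x_{s+2i-1}=x-\beta\Delta_i,\quad x_{s+2i}=x+\beta\Delta_i,\\ D_i=(y_{s+2i}-y_{s+2i-1})/(2\beta),\quad \hat\theta_{s+N}=x-\alpha G.\end{cases} \tag{2}$$

We use two versions of the gradient estimate $G$.

*Random bases.* The $\Delta_i$ are the columns of $m$ fresh independent Haar matrices in $SO(d)$. Here $N=2md$ and $G=m^{-1}\sum_iD_i\Delta_i$. This estimate is known; see [11].

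*Fixed nets.* Split the coordinates into $q=\lceil d/b\rceil$ blocks of size at most $b$. For each block in turn, the $\Delta_i$ run through a $1/2$-net of its unit sphere with $5^b$ elements, repetitions allowed. Thus $N=2q5^b$. The corresponding block of $G$ is the least-norm minimizer of $\max_i|\langle z,\Delta_i\rangle-D_i|$, with $i$ ranging over this net. Such block nets are standard in the approximation of a ball by polytopes [14].

## IV. STABILIZATION OF ESTIMATES

Fix $0<\mu<M$ and $A,\sigma>0$, all known to the algorithm. Scenarios must satisfy the following conditions for all $n$ and $x$.

**(A)** $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$.

**(B)** $\nabla f_n$ is $M$-Lipschitz.

**(C)** $\|\theta_n-\theta_{n-1}\|\le A$ and $\|\nabla f_n(x)-\nabla f_{n-1}(x)\|\le MA$.

**(D)** $|f_n(x)-f_{n-1}(x)|\le MA(\|x-\theta_{n-1}\|+A)$.

**(E)** $|v_n|\le\sigma$.

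These are special cases of the conditions in [4], with the gradient bound in (C) added. A function satisfying (B) and translated at speed $A$ obeys (C) and (D). All our impossibility results use $\mu$-strongly convex functions.

**Definition.** The optimal *mean exit time* and the optimal *$L_p$ error* are

$$T(R)=\sup_{\text{algorithms}}\ \inf_{\text{scenarios}}E\tau_R,\qquad L_p=\inf_{\text{algorithms}}\ \sup_{\text{scenarios}}\ \limsup_{n\to\infty}\big(E\|\hat\theta_n-\theta_n\|^p\big)^{1/p}.$$

Positive constants $c,C$ depend only on $\kappa=M/\mu$ and may change between occurrences. Define

$$H(R)=\frac{\mu^2R^5}{d\sigma^2A},\qquad R_p=dA+\Big(\frac{d(d+p)\sigma^2A}{\mu^2}\Big)^{1/5},$$

$$S=\frac{\sigma}{\mu dA^2},\qquad R_*^2=\frac\sigma\mu\Big(1+\frac d{\ln(1+S)}\Big).$$

**Theorem 4.1.** Assume (A)–(E), and put $\Lambda=\ln(R/A)$.

1) If $R\ge CR_2$, then algorithm (2) with random bases and suitable parameters gives

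$$T(R)\ge c\,\frac RA\,e^{cH(R)}.$$

2) If $dA\le R\le cR_*$, then

$$T(R)\le C\,\frac RA\,e^{CH(R)\Lambda^9}.$$

The factor $\Lambda^9$ can be omitted if also $\mu R^2\le c\sigma(1+\sqrt{d/\Lambda})$.

Both bounds apply on $[CR_2,cR_*]$. The ratio $R_*/R_2$ tends to infinity with $S$, uniformly in $d$. The next result shows that the right endpoint has the correct order.

**Theorem 4.2.** Assume (A)–(E). Algorithm (2) with fixed nets and suitable parameters satisfies $\|\hat\theta_n-\theta_n\|\le CR_*$ for all $n$ in every scenario. Conversely, for every algorithm there is a scenario in which, with probability one, $\|\hat\theta_n-\theta_n\|>cR_*$ infinitely often.

For $\hat\theta_0=\theta_0$, the all-time assertion of [4, Theorem 4.1] would give $\limsup\|\hat\theta_n-\theta_n\|\le L$ almost surely. The constant $L$ defined there tends to zero if we let $A\to0$, then $\alpha\to0$, then $\beta\to0$. Since $R_*^2\ge\sigma/\mu$, that assertion contradicts Theorem 4.2. This argument does not affect the mean-square statement of [4].

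The last result addresses stabilization for arbitrary $p$, proposed in the conclusion of [4].

**Theorem 4.3.** Under (A)–(E), for every $p\ge2$,

$$c\min\Big\{\frac{R_p}{\ln^2(R_p/A)},\,R_*\Big\}\le L_p\le C\min\{R_p,R_*\}.$$

Moreover, $L_2\ge cR_2$.

The case $p=2$ is a routine adaptation of the static theory [9], [10]. The new content is the dependence on $p$.

## V. EXAMPLES

The numerical example of [4] belongs to our class with $\mu=A=\sigma=1$ and $M=2$. For this class both $R_2$ and $R_*$ have order $d$. An all-time guarantee therefore costs only a constant factor.

Now increase the noise level to $\sigma=d^2$. Then $R_2\asymp d^{6/5}$ and $R_*\asymp d^{3/2}/\sqrt{\ln d}$. For $R=d^a$ with fixed $a$ and large $d$, the theorems give the following.

| Radius exponent | $\ln T(R)$ |
|---|---|
| $6/5<a<5/4$ | $\Theta(d^{5a-5})$ |
| $5/4\le a<3/2$ | $d^{5a-5+o(1)}$ |
| $a\ge3/2$ | $\infty$ |

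The value $a=5/4$ corresponds to the accuracy limit of [13]. Above it, $\ln T(R)$ exceeds the number $R/A$ of measurements made while the minimum crosses the tube.

## VI. CONCLUSION

Under (A)–(E), one exponent describes the optimal exit time between the mean-square radius and the all-time radius, up to a logarithmic factor. We do not know whether that factor can be removed in the upper part of the range. The dependence on $\kappa$ has not been optimized.

## VII. APPENDIX

Dividing $f_n$ and $v_n$ by $\mu$, we assume $\mu=1$ and $M=\kappa$. We write $\|\cdot\|_p$ for the $L_p$ norm.

### A. One cycle of the algorithm

Take $\alpha=\kappa^{-2}$. For random bases and a given $p\ge2$, take

$$m=\Big\lceil\frac{R_p}{dA}\Big\rceil,\quad t=\frac{d+p}{md},\quad \beta=\big(\sigma^2d\min\{t,1/t\}\big)^{1/4}+2\kappa\sqrt d\,A.$$

For fixed nets, take $b=\max\{1,\min(d,\lfloor\log_{25}S\rfloor)\}$ and $\beta=\sqrt\sigma+8\kappa\sqrt q\,A$.

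*Lemma 1.* The errors $e,e'$ at the beginning and end of a cycle satisfy

$$e'\le(1-\alpha/4)e+W,\qquad W\ge NA. \tag{3}$$

For random bases, $\|W\|_p\le CR_p$ conditionally on the past. For fixed nets, $W\le CR_*$.

*Proof.* By (A) and (B), $\|x-\alpha\nabla f_s(x)-\theta_s\|^2\le(1-\alpha)e^2$. Hence

$$e'\le(1-\alpha/2)e+\alpha\|G-\nabla f_s(x)\|+NA. \tag{4}$$

Write

$$D_i=\langle\nabla f_{s+2i}(x),\Delta_i\rangle+\rho_i(\Delta_i)+\bar v_i+\zeta_i.$$

Here $\rho_i$ is the remainder of the central difference for $f_{s+2i}$. It is odd and $\kappa\beta$-Lipschitz on the unit ball. The noise term $\bar v_i$ is non-random, with $|\bar v_i|\le\sigma/\beta$. The change of the function within the pair gives, by (D),

$$|\zeta_i|\le\kappa A(e+\beta+NA)/(2\beta).$$

For mutually orthogonal projections $P_l$ and times $n_l\in[s,s+N]$,

$$\Big\|\sum_lP_l\big(\nabla f_{n_l}(x)-\nabla f_s(x)\big)\Big\|\le\kappa NA. \tag{5}$$

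Indeed, after telescoping, each increment $\nabla f_n(x)-\nabla f_{n-1}(x)$ is multiplied by the projection $\sum_{l:n_l\ge n}P_l$.

*Random bases.* Applying (5) to each basis and using $\beta\ge2\kappa\sqrt dA$, we get

$$\|G-\nabla f_s(x)\|\le e/4+CNA+\|V\|+B.$$

Here $V=m^{-1}\sum_i\bar v_i\Delta_i$, and $B$ is the average over the bases of $(\sum_i\rho_i(\Delta_i)^2)^{1/2}$.

We use concentration on $SO(d)$ [15, Theorem 5.2.7]: a centered function that is $L$-Lipschitz in the Frobenius norm is sub-Gaussian with parameter $CL/\sqrt d$. Thus every one-dimensional projection of $V$ is sub-Gaussian with parameter $C\sigma/(\beta\sqrt m)$. A $1/2$-net of the sphere and the sure bound $\|V\|\le\sqrt d\,\sigma/\beta$ give

$$\|V\|_p\le C(\sigma/\beta)\sqrt d\,\min\{1,\sqrt t\}.$$

By oddness and concentration, $E\rho_i(\Delta_i)^2\le C\beta^2/d$. Each of the $m$ independent terms averaged in $B$ therefore has mean at most $C\beta$. It is also $\kappa\beta$-Lipschitz and bounded by $\kappa\beta\sqrt d$. Hence

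$$\|B\|_p\le C\beta\min\{\max(1,\sqrt t),\sqrt d\}.$$

Substituting $\beta$ and using (4), we obtain (3) with

$$\|W\|_p\le C\big(mdA+\sqrt\sigma\,((d+p)/m)^{1/4}\big)\le CR_p.$$

*Fixed nets.* Within a block, each $D_i$ differs from the directional derivative at the block's starting time by at most

$$\delta=2\cdot5^b\kappa A+\kappa\beta+\sigma/\beta+\max_i|\zeta_i|.$$

The fitted vector also has residuals at most $\delta$. By the net property, it lies within $4\delta$ of that block of the gradient. Now (5) gives

$$\|G-\nabla f_s(x)\|\le4\sqrt q\,\delta+\kappa NA\le e/4+C(\sqrt{q\sigma}+NA).$$

If $S\ge25$, then $NA\le4\sqrt{d\sigma}/b$ and $b\ge c\min\{d,\ln(1+S)\}$, so $W\le CR_*$. If $S<25$, then $b=1$ and $W\le CdA\le CR_*$. □

### B. Hard scenarios

From here on, $N$ and $m$ no longer refer to the algorithm. Let $\mathcal G$ consist of the functions

$$g(z)=\langle u,z\rangle-h(z),\qquad\|u\|=1,$$

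where $\nabla h$ is 1-Lipschitz and both $h$ and $\nabla h$ vanish on the line $\mathbf Ru$. Each such $g$ is 2-Lipschitz on the unit ball.

Fix a smooth radial cutoff $0\le\chi\le1$, equal to 1 for $\|z\|\le1/2$ and to 0 for $\|z\|\ge1$. An absolute constant $C_0\ge1$ bounds both the norm and the Lipschitz constant of $\nabla(\chi g)$. Given $R$, put

$$\nu=\frac{1+\kappa}2,\quad \lambda=R\max\Big\{4,\,2C_0\frac{\kappa+1}{\kappa-1}\Big\},\quad N=\Big\lceil\frac{2C_0R}A\Big\rceil,\quad \eta=\frac\sigma{4\nu\lambda R},$$

$$F_{g,r}(x)=\frac\nu2(\|x\|^2+r^2)-\nu r\lambda\,(\chi g)(x/\lambda),\qquad |r|\le2R. \tag{6}$$

The gradient of the last term is $(\kappa-1)/2$-Lipschitz. So $F_{g,r}$ is 1-strongly convex and satisfies (B). Its value and gradient vanish at $ru$. Changing $r$ by at most $A/C_0$ respects (C), and (D) follows because the minimum values are zero.

Divide time into windows of length $2N$. In each window, draw a fresh $g\in\mathcal G$ and an independent uniform sign. Move $r$ linearly from $0$ to $\pm2R$ in $N$ steps, and then back. At $r=0$ the function does not depend on $g$, so the windows fit together. Let the noises be independent with a density $\varphi$ on $[-\sigma,\sigma]$.

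Condition on the seed and the preceding windows. Observing the first half of a window is equivalent to observing

$$w_i=y_i-\tfrac\nu2(\|x_i\|^2+r_i^2)=v_i\mp\delta_i,\qquad |\delta_i|\le\frac{\sigma|g(z_i)|}{2\eta}.$$

Here $z_i=x_i/\lambda$ if this point lies in the unit ball, and $z_i=0$ otherwise. The point $z_i$ is a function of $w_1,\dots,w_{i-1}$ alone. No estimate is within $R$ of both $2Ru$ and $-2Ru$. Thus the mid-window error exceeds $R$ with probability at least

$$\frac12\int E_g\min_\pm\prod_{i=1}^N\varphi(w_i\pm\delta_i)\,dw. \tag{7}$$

Call $\varepsilon>0$ an *exit bound* if, for some $\varphi$ and some law of $g$, expression (7) is always at least $\varepsilon$. Then

$$T(R)\le2N/\varepsilon,\qquad L_p\ge R\,\varepsilon^{1/p}. \tag{8}$$

The first inequality follows by averaging over scenarios. For the second, apply the reverse Fatou lemma to the mid-window exit probabilities given the scenario. Furthermore, infinitely many exits occur almost surely. By Fubini's theorem, this remains true for some non-random scenario.

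Say that a law on $\mathcal G$ has *cost* $Q$ if, for all $z_1,\dots,z_N$ in the unit ball,

$$P\{\max_i|g(z_i)|\le\eta\}\ge e^{-Q}.$$

*Lemma 2.* A law of cost $Q$ gives the exit bound $2^{-N-1}e^{-Q}$.

*Proof.* Take $\varphi$ uniform and restrict (7) to $[-\sigma/2,\sigma/2]^N$. For each $w$ in this cube, both products equal $(2\sigma)^{-N}$ with probability at least $e^{-Q}$ over $g$. □

In Lemmas 3 and 4, assume $N\ge d$ and put $k=\lceil10\ln(Nd)\rceil$. For a uniform unit vector $u$ and $\|z\|\le1$ we use the standard bounds

$$P\{|\langle u,z\rangle|>\sqrt{k/d}\}\le2e^{-k/2},\qquad E\langle u,z\rangle^4\le3/d^2. \tag{9}$$

*Lemma 3.* If $\eta\ge\min\{1,\sqrt{k/d}\}$, then $c\exp(-CN/(d\eta^2))$ is an exit bound.

*Proof.* Take $h=0$ and $u$ uniform, and measure $w_i,\delta_i$ in units of $\sigma$. Put $\omega=1/(d\eta^2)\le1/2$. Let $\varphi_0(w)=2\cos^2(\pi w)$ on $[-1/2,1/2]$ and zero elsewhere. Take $\varphi=(1-\omega)\varphi_0+\omega/2$ on $[-1,1]$.

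On $[-1,1]$ we have $\varphi\ge(\varphi_0+\omega)/2$ and $|\varphi-\varphi_0|\le2\omega$. Since $\sqrt{\varphi_0}$ is Lipschitz,

$$|\varphi_0(w)-\varphi_0(w+\delta)|\le C\big(|\delta|\sqrt{\varphi_0(w+\delta)}+\delta^2\big).$$

Bounding relative entropy by the chi-square divergence gives, for $|\delta|\le1/2$,

$$\mathrm{KL}(\varphi_0\,\|\,\varphi(\cdot+\delta))\le C(\delta^2+\delta^4/\omega+\omega)\le C(\omega+\delta^4/\omega).$$

Let the $w_i$ be independent with density $\varphi_0$, and independent of $u$. Let $\bar\delta_i$ be $\delta_i$ clipped to $[-1/2,1/2]$, and put

$$X_\pm=\prod_i\varphi(w_i\pm\bar\delta_i)/\varphi_0(w_i).$$

By (9), $E\bar\delta_i^4\le\omega^2$, so $E(-\ln X_\pm)\le CN\omega$. Since $EX_\pm\le1$, also $E(-\ln X_\pm)_+\le1+CN\omega$. By Markov's inequality, both $X_\pm$ are at least $e^{-8(1+CN\omega)}$ with probability at least $3/4$.

Clipping never occurs if $\eta\ge1$. Otherwise, by (9), it occurs with probability at most $1/4$. Hence (7) is at least $\frac14e^{-8(1+CN\omega)}$. □

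The next construction uses random partitions, in the spirit of Lipschitz extension arguments [16].

*Lemma 4.* There is an absolute constant $C_1$ such that, for $C_1k^4/d\le\eta<\sqrt{k/d}$, some law on $\mathcal G$ has cost $CNk^8/(d\eta^2)$.

*Proof. Step 1: the law.* Draw a uniform orthonormal basis and let $u$ be its first vector. From the other vectors form $m=\lfloor(d-1)/k\rfloor$ disjoint groups of size $k$. The hypothesis implies $d>C_1^2k^7$, so $m\ge d/(2k)$. Let $\Pi_l:\mathbf R^d\to\mathbf R^k$ give the coordinates in group $l$.

Put $a_j=2^{-j}/\sqrt d$, and let $J$ be the least index with $\sqrt k\,a_J\le\eta/2$. Then $a_J>\eta/(4\sqrt k)$ and $J+1\le k$. For each $l$ and $0\le j\le J$, partition $\mathbf R^k$ into cubes of side $a_j$, with an independent uniform shift.

On each cube consider the function

$$\big(1-(4k/a_j)^2\operatorname{dist}^2(\cdot,K)\big)_+^2,$$

where $K$ is the concentric cube of side $(1-1/(2k))a_j$. Its average is at least $(1-1/(2k))^k\ge1/2$. Dividing by the average gives a periodic function $\psi_{lj}$ with mean 1 and values in $[0,2]$. It vanishes with its gradient on cube boundaries. Its gradient is bounded by $Ck/a_j$ and is $Ck^2/a_j^2$-Lipschitz. Set $\psi_{l,-1}=1$.

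A *cell* of level $j\ge1$ is the intersection of a cube of level $j$ with a cube of level $j-1$. Cells of level 0 are the cubes of that level. Give all cells independent uniform signs, except that cells containing the origin receive 0. Denote the resulting piecewise constant functions by $\xi_{lj}$, and define

$$h=\sum_{l=1}^mh_l,\qquad h_l(z)=\gamma\sum_{j=0}^Ja_j\,(\xi_{lj}\psi_{lj}\psi_{l,j-1})(\Pi_lz),\qquad\gamma=c_0a_J/k^2.$$

The products vanish with their gradients on cell boundaries. So $\nabla h_l$ has Lipschitz constant at most $C\gamma k^2\sum_ja_j^{-1}$, which is at most 1 for a small absolute $c_0\le1$. The groups are orthogonal, so the same bound holds for $\nabla h$. Both $h$ and $\nabla h$ vanish on $\mathbf Ru$. Thus $g\in\mathcal G$.

*Step 2: a good basis.* Fix $z_1,\dots,z_N$, and let $Z=\{z_0=0,z_1,\dots,z_N\}$. Call the basis *good* if, for all $z,z'\in Z$ and all $l$,

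$$|\langle u,z\rangle|\le\sqrt{k/d},\qquad|\langle u,z-z'\rangle|\le\|\Pi_l(z-z')\|.$$

Let $Y_0\in\mathbf R$ and $Y\in\mathbf R^k$ be independent standard Gaussians. Each inequality of the second kind fails with probability at most

$$P\{|Y_0|>\|Y\|\}\le Ee^{-\|Y\|^2/2}=2^{-k/2}.$$

By (9) and a union bound, the basis is good with probability at least $1/2$. Fix a good basis.

For $z\in Z$, let $z'$ be the point of $Z$ with the least index such that $\Pi_lz'$ and $\Pi_lz$ lie in the same cube of level $j$. Put $\phi_{lj}(z)=\langle u,z'\rangle$ and $\phi_{l,-1}=0$. Then

$$|\phi_{lj}(z)-\langle u,z\rangle|\le\sqrt k\,a_j,\qquad -1\le j\le J. \tag{10}$$

*Step 3: biasing the signs.* The difference $\phi_{lj}(z)-\phi_{l,j-1}(z)$ depends only on the cell containing $\Pi_lz$. It is zero on the cell of the origin.

Define a second law $\tilde P$ with the same distribution of shifts. Given the shifts, the signs remain independent, but the sign of each cell meeting $\Pi_lZ$ has mean

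$$\frac{\phi_{lj}-\phi_{l,j-1}}{m\gamma a_j}.$$

By (10), this is at most $3\sqrt k/(m\gamma)\le Ck^4/(d\eta)$ in absolute value. It is therefore at most 1 for large $C_1$.

A sign with mean $s$ has relative entropy at most $s^2$ with respect to a uniform sign. At most $Nm(J+1)\le Nd$ signs are biased. Hence

$$\mathrm{KL}(\tilde P\|P)\le CNk^8/(d\eta^2). \tag{11}$$

*Step 4: the fit.* Fix $z\in Z$. The pair $(\psi_{lj}(\Pi_lz),\phi_{lj}(z))$ depends only on the shift with indices $l,j$, and its first component has mean 1. Omitting arguments, independence of the shifts gives

$$m\tilde Eh_l(z)=\sum_{j=0}^JE\big[\psi_{lj}\psi_{l,j-1}(\phi_{lj}-\phi_{l,j-1})\big]=\sum_{j=0}^J\big(E[\psi_{lj}\phi_{lj}]-E[\psi_{l,j-1}\phi_{l,j-1}]\big).$$

The sum telescopes to $E[\psi_{lJ}\phi_{lJ}]$. By (10), $|\tilde Eh(z)-\langle u,z\rangle|\le\eta/2$.

Under $\tilde P$ the $h_l(z)$ are independent and bounded by $8\gamma/\sqrt d$. Hoeffding's inequality gives

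$$\tilde P\{|g(z)|>\eta\}\le2\exp\big(-k\eta^2/(512\gamma^2)\big)\le2e^{-k}.$$

So the event $\mathcal E=\{\max_i|g(z_i)|\le\eta\}$ has $\tilde P(\mathcal E)\ge1/2$. By data processing,

$$\mathrm{KL}(\tilde P\|P)\ge\tfrac12\ln(1/P(\mathcal E))-\ln2.$$

Combine this with (11) and average over the basis. Additive constants in the cost are absorbed because $d\eta^2<k$. □

For the smallest $\eta$ a cruder law suffices. Put $\eta_0=0$ if $N<d$. Otherwise put $\eta_0=\min\{1,C_2\ln(2N/d)/d\}$, where $C_2\ge2$ is a large absolute constant.

*Lemma 5.* If $R\le cR_*$, then $\eta\ge2\eta_0$, and some law on $\mathcal G$ has cost $Nd\ln(1+8/\eta)$.

*Proof.* For the first claim we may assume $N\ge d$. Then $N\le4C_0R/A$. Since $1/\ln(1+S)\le1+1/S$, we have $R_*\le dA(1+S)$. For small $c$ this gives $2N/d\le1+S$, and so $\eta_0\le C\sigma/R_*^2$. As $\eta$ is a constant multiple of $\sigma/R^2$, decreasing $c$ gives $\eta\ge2\eta_0$.

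Next we show that every set $Z=\{0,z_1,\dots,z_N\}$ in the unit ball admits $g\in\mathcal G$ with $|g|\le\eta_0$ on $Z$. If $|Z|\le d$, take $u\perp Z$ and $h=0$. Otherwise we combine Gluskin's slab argument [17] with the sampling device of [18].

Choose a uniform subset $Y\subset Z$ of size $\lfloor d/2\rfloor$, and let $y(z)$ be a nearest point of $Y$ to $z$. Call $(z,z')$ *short* if $\|z-z'\|<\|z-y(z)\|$. In any ordering of $Z$, at most $2|Z|/d$ points precede the first point of $Y$ on average. Hence for some $Y$, the short pairs and the pairs $(z,y(z))$ determine $n'\le12N^2/d$ unit directions.

Let $X$ be a standard Gaussian vector in $Y^\perp$, whose dimension is $D\ge d/2$. Put $s^2=2\ln(2+2n'/D)$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So, with probability at least $(1-e^{-s^2/2})^{n'}\ge e^{-D}$, all $n'$ projections of $X$ have absolute value at most $s$. Also $P\{\|X\|\le\sqrt D/5\}<e^{-D}$. Thus some unit vector $u\perp Y$ has all these projections bounded by $5s/\sqrt D$.

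If neither $(z,z')$ nor $(z',z)$ is short, compare $z$ with $y(z)$ and $z'$ with $y(z')$. In all cases,

$$|\langle u,z-z'\rangle|\le\epsilon\|z-z'\|,\qquad\epsilon^2=100s^2/D\le C\ln(2N/d)/d.$$

If $\epsilon>1/2$ or $\eta_0=1$, take $h=0$. Otherwise let $\Pi$ project onto $u^\perp$. The map $\Pi z\mapsto\langle u,z\rangle$ is well defined and $L$-Lipschitz on $\Pi Z$, with $L=2\epsilon$. Extend it to a bounded $L$-Lipschitz function $h_0$ on $u^\perp$. The function $h_1=\operatorname{sign}(h_0)(|h_0|-7L^2)_+$ vanishes within distance $7L$ of the origin. Define

$$h(z)=\sup_{y\in u^\perp}\inf_{w\in u^\perp}\Big\{h_1(w)+\tfrac14\|w-y\|^2-\tfrac12\|y-\Pi z\|^2\Big\}.$$

By the Lasry–Lions theorem [20], this regularization of a bounded uniformly continuous function has a 1-Lipschitz gradient. Since $h_1$ is $L$-Lipschitz, $|h(z)-h_1(\Pi z)|\le L^2$. For the same reason, only $\|w-y\|\le4L$ and $\|y-\Pi z\|\le2L$ matter, so $h=0$ near $\mathbf Ru$. Thus $g\in\mathcal G$ and $|g|\le8L^2\le\eta_0$ on $Z$.

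Finally, take an $\eta/4$-net of the unit ball with at most $(1+8/\eta)^d$ points. Choose such a $g$ for each $N$-tuple of net points, and draw the tuple uniformly. Since $g$ is 2-Lipschitz on the ball, this law has the stated cost. □

### C. Proofs of the theorems

We first note that

$$R_p\ge4R_2\quad\Longrightarrow\quad p\ge cH(R_p). \tag{12}$$

Indeed, the second term of $R_p$ is then at least $R_p/2$, and $p\ge d$.

*Proof of Theorem 4.1.* 1) By Lemma 1 and Markov's inequality, a cycle has $W>CR_p$ with conditional probability at most $e^{-p}$. Before the end of the first such cycle, (3) keeps the error at most $C_3R_p$ for a constant $C_3$. A cycle lasts at least $R_p/A$ steps, so

$$T(C_3R_p)\ge(R_p/A)e^p.$$

For $R\ge4C_3R_2$, choose $p$ with $C_3R_p=R$ and apply (12).

2) Since $R\ge dA$, we have $d\le N\le CR/A$, $k\le C\Lambda$ and $N/(d\eta^2)\le CH(R)$.

If $\eta\ge\min\{1,\sqrt{k/d}\}$, Lemma 3 gives the exit bound $ce^{-CH(R)}$. This case includes $R^2\le c\sigma(1+\sqrt{d/\Lambda})$.

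Otherwise $N\le Nk/(d\eta^2)$. If $\eta\ge C_1k^4/d$, use Lemmas 2 and 4. If $\eta<C_1k^4/d$, use Lemmas 2 and 5. In the latter case $\eta\ge2\eta_0\ge1/d$, so the cost is at most $CNdk\le CNk^9/(d\eta^2)$.

In every case

$$\varepsilon=c\exp(-CH(R)\Lambda^9) \tag{13}$$

is an exit bound, and (8) completes the proof. □

*Proof of Theorem 4.2.* For fixed nets, iterate (3). Within a cycle the error increases by at most $NA\le W$. Conversely, Lemmas 2 and 5 give a positive exit bound at $R=cR_*$. As noted after (8), this yields a scenario with infinitely many exits almost surely. □

*Proof of Theorem 4.3.* The upper bound follows from (3) and Minkowski's inequality, using the better of the two versions.

To prove $L_2\ge cR_2$, it suffices by the reverse Fatou lemma to bound the mean truncated squared error at the middle of each window. We treat the two terms of $R_2$ separately.

First take $R=cdA$, so that $N\le\lceil d/2\rceil\le2d/3$. Let $h=0$, $v_n=0$ and $r\ge0$, with $u$ uniform. Each observation is a function of one linear measurement of $u$. Reveal these measurements, whose directions may be taken orthonormal. The component $u'$ of $u$ orthogonal to them is conditionally symmetric, and $E\|u'\|^2=1-N/d\ge1/3$. The error is at least $2R\|u'\|$ with conditional probability at least $1/2$. Hence $L_2\ge cdA$.

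Next take $R=c(d^2\sigma^2A)^{1/5}$. We may assume $R\ge A$, since otherwise the first bound suffices. As in [9], [10], use a separable family. In (6), with $r\ge0$, replace $(\chi g)(z)$ by

$$d^{-1/2}\sum_{j=1}^d\xi_jz^{(j)}\chi(\sqrt d\,z^{(j)}),$$

where $z^{(j)}$ are the coordinates of $z$ and the $\xi_j$ are independent uniform signs. The derivative bounds are unchanged, and the minimum point is $r\xi/\sqrt d$.

Flipping one sign changes every value by at most $CR^2/d$. For noise density $\sigma^{-1}\varphi_0(\cdot/\sigma)$, the two laws of the observations have Hellinger affinity at least $1-CNR^4/(d\sigma)^2\ge1/2$. Each sign is therefore estimated incorrectly with probability at least $1/16$. Each mistake contributes at least $4R^2/d$ to the squared error. Thus $L_2\ge R/2$, and $L_2\ge cR_2$ follows.

Finally, put $R=c\min\{R_*,R_p/\ln^2(R_p/A)\}$, with $c$ small enough that $R\le R_p/4$. If $R\le R_2$, then $L_p\ge L_2\ge cR$. Otherwise (12) gives $H(R)\Lambda^9\le CH(R_p)\le Cp$. Then (8) and (13) give $L_p\ge cR$. □
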